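\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{col}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\by}{\mathbf{y}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\CG}{C_{\mathrm{GPC}}}\newcommand{\CP}{C_{\mathrm{SPC}}}

\begin{document}
\title{The Discrete Wiretap Channel with a Random Codeword State and an Informed Eavesdropper: Decode the State or Ignore Its Codebook}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite-alphabet memoryless State-Dependent Wiretap Channel (SD-WC) whose state is a word from an i.i.d.\ random codebook of rate~$R_S$. All parties know the codebook. The transmitter and the eavesdropper also know the state word, and the receiver does not. With no ordering assumed between the two outputs, we prove that the weak secrecy capacity is the larger of two rates. One is the secrecy capacity for an i.i.d.\ state, a multi-letter Gel'fand-Pinsker Coding (GPC) rate that does not depend on~$R_S$. The other is a single-letter Superposition Coding (SPC) rate at which the receiver decodes the state. Thus no third scheme improves on these two, even with a stochastic encoder tailored to the state codebook. The converse rests on a decomposition theorem: up to an arbitrarily small loss per letter, every output law of a finite memoryless channel is a mixture of laws with quasi-polynomial descriptions, through a mixing variable common to the input and the output. A binary-input example gives the capacity in closed form on an interval of state rates. It also shows that the capacity formula stated by Bafghi, Seyfe, Mirmohseni and Aref can be too large by an unbounded factor.
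\end{abstract}

\section{Introduction}
The secrecy capacity of the wiretap channel was found by Wyner~\cite{wyner} and by Csisz\'ar and K\"orner~\cite{ck}. Gel'fand and Pinsker~\cite{gp} found the capacity of a channel whose i.i.d.\ state is known in advance to the transmitter, and Costa~\cite{costa} solved the Gaussian case. The SD-WC combines the two models. For an i.i.d.\ state, achievable secrecy rates were given by Chen and Vinck~\cite{cv} and improved by Goldfeld, Cuff and Permuter~\cite{gcp}.

If the state is another user's signal, then it is a codeword, and the receiver may be able to decode it. Mari\'c, Goldsmith, Kramer and Shamai~\cite{mgks} gave a rate, without secrecy, that uses SPC when the state rate~$R_S$ is small and GPC when it is large. Mari\'c, Liu and Goldsmith~\cite{mlg} defined the capacity for a randomly generated state codebook, showed that decoding can beat GPC, and gave upper bounds. When the state codebook may be designed to suit the link, the capacity without secrecy is known~\cite{lmgs}. When the receiver is required to decode the other user's message, the secrecy problem is the cognitive interference channel of Liang \emph{et al.}~\cite{liang}.

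Bafghi, Seyfe, Mirmohseni and Aref~\cite{src} brought the choice between GPC and SPC to an SD-WC in which the eavesdropper knows the state. Their upper bound gives the state to the receiver, so it does not depend on~$R_S$. This leaves open how much the two schemes can be improved. A code might, for instance, fit its decoding regions and its randomization to the particular state codebook, and gain from this without the receiver ever learning the state.

In this paper we show that no such gain exists for a random state codebook, on any finite memoryless SD-WC with an informed eavesdropper (Theorem~\ref{thm:main}). The SPC rate must carry the constraint $R_S\le I(U,S;Y)$, and GPC must be allowed to act on blocks of letters. We know of no earlier matching converse for general channels in this model. The main tool is a decomposition theorem for mixtures of product laws (Theorem~\ref{thm:dec}), whose statement involves neither states nor secrecy.

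Section~II gives the model. Section~III states the decomposition theorem and explains its role. Section~IV contains the two achievable rates, the capacity theorem and an example. Section~V discusses the scope of the results. The longer proofs are in the appendices.

\section{Channel Model, Definitions and Preliminaries}
All alphabets are finite and logarithms are binary. Bold letters denote vectors of length~$N$, $[N]=\{1,\dots,N\}$, $d_H$ is Hamming distance and $h$ is the binary entropy function. The channel $p(y,z|x,s)$ is memoryless. The receiver observes~$\bY$ and the eavesdropper observes~$(\bZ,\bS)$.

Fix a law~$P_S$ and a rate $R_S\ge0$. The \emph{state codebook} $\cB=(\bs(1),\dots,\bs(L))$, with $L=\lceil 2^{NR_S}\rceil$, has i.i.d.\ letters of law~$P_S$ and is revealed to everyone. The state is $\bS=\bs(J)$ with $J$ uniform on~$[L]$. No ensemble is specified in~\cite{src}; this is the i.i.d.\ ensemble of~\cite{mlg}.

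The message~$W$ is uniform on a set~$\cW$ of size $\lceil2^{NR}\rceil$ and is independent of~$J$. For a fixed codebook, an \emph{$(R,\epsilon)$-code} is a stochastic encoder $f(\mathbf x|w,\bs)$ and a decoder $\hat w(\by)$ such that
\[
\Pr\{\hat w(\bY)\ne W\}\le\epsilon,\qquad I(W;\bZ,\bS)\le N\epsilon .
\]
Both may depend on the codebook in any way. The rate~$R$ is \emph{achievable} if, for every $\epsilon>0$, the probability that $\cB$ admits an $(R,\epsilon)$-code tends to one. The secrecy capacity $C(R_S)$ is the supremum of the achievable rates.

We use three standard facts.
\begin{itemize}
\item[(F1)] If $\nu$ is a product law on words of length~$N$, then any law~$\mu$ can be coupled with~$\nu$ so that $\E d_H\le\sqrt{ND(\mu\|\nu)}$ (Marton~\cite{marton}).
\item[(F2)] If $A,A'\in\mathcal A^N$ and $\E d_H(A,A')\le\theta N$, then $H(A|A')\le N\sqrt\theta\,(2+\log|\mathcal A|)$. This follows from Fano's inequality and $h(x)\le2\sqrt x$.
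\item[(F3)] Let $A$ have independent coordinates. Let $K\subseteq[N]$ be independent of $(O,A)$ and contain each index with probability~$\beta$. Then $I(O;A_K|K)\le\beta I(O;A)$ (Shearer's inequality).
\end{itemize}

\section{Overview of the Converse Strategy}
An object described by far fewer than~$L$ bits carries almost no information about a typical word of~$\cB$. If it serves most of the codewords, it should therefore serve a fresh i.i.d.\ state. We would like to apply this to the pieces of a given code. The obstacle is that a wiretap encoder may use exponentially many inputs for each message and state. The output laws it induces have no evident short description, and they might store the whole codebook. The next theorem removes this obstacle.

\begin{theorem}[Decomposition of output laws]\label{thm:dec}
Let $\cY$ be finite and $\eta>0$. There is a constant~$c$, and for every large~$N$ a set $\cQ_{\cY}$ of probability mass functions on~$\cY^N$ with
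\begin{equation}\label{eq:size}
\log|\cQ_{\cY}|\le 2^{(\log N)^c},
\end{equation}
such that the following holds. Whenever $Y_1,\dots,Y_N$ are conditionally independent given a finite random variable~$\Xi$, there is a $\cQ_{\cY}$-valued random variable~$T$ with $T\to\Xi\to\bY$ and
\begin{equation}\label{eq:dec}
I(T;\Xi)+\E[-\log T(\bY)]\le H(\bY)+\eta N .
\end{equation}
\end{theorem}

By the Markov chain, \eqref{eq:dec} is equivalent to
\begin{equation}\label{eq:dec2}
I(T;\Xi|\bY)+\big\{\E[-\log T(\bY)]-H(\bY|T)\big\}\le\eta N,
\end{equation}
where both terms are non-negative. The first says that the output tells almost as much about~$T$ as the input does. The second is the average divergence of the true component $P_{\bY|T}$ from~$T$.

\begin{IEEEproof}[Outline of the Proof]
Run a stationary walk that repeatedly erases a few letters of~$\bY$ and reveals a few others. After a bounded number of steps, the starting point is nearly a common variable of the input and the output. The transition probabilities are close to functions smoothed by erasures. By analytic continuation, their values along the whole walk can be computed from a Hamming ball of polylogarithmic radius around the start. The full proof is in Appendices~\ref{app:ext} and~\ref{app:dec}.
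\end{IEEEproof}

\begin{remark}
The closest results we know are Austin's decompositions into near-product laws~\cite{austin1} and into concentrated laws~\cite{austin2}. They control the mixture through the total or dual total correlation. Here $I(T;\bY)$ may be of order~$N$, and what must be small is $I(T;\Xi|\bY)$. Several ideas in our proofs are borrowed. Propagating a smooth function from a Hamming ball appears in Gopalan \emph{et al.}~\cite{gnstw}, for Boolean functions of low sensitivity. Conformal maps are used to undo erasures in population recovery~\cite{ms,psw}. Arora, Barak and Steurer~\cite{abs} find nearly closed sets by running a walk from one point. The converse also uses conditioning on extra samples to remove dependence~\cite{montanari}, and the mutual-information bound on generalization~\cite{xr}.
\end{remark}

\section{Results on the Capacity of the SD-WC}
\subsection{Gel'fand-Pinsker Coding (GPC)}
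Define
\begin{equation}\label{eq:gpc}
\CG=\sup_{N\ge1}\ \sup_{P_{V,\bX|\bS}}\frac1N\big[I(V;\bY)-I(V;\bZ,\bS)\big],\qquad \bS\sim P_S^N .
\end{equation}

\begin{lemma}[Secrecy rate using GPC]\label{lem:gpc}
$\CG$ is the secrecy capacity when the state is i.i.d., and $C(R_S)\ge\CG$ for every~$R_S$.
\end{lemma}
\begin{IEEEproof}
For an i.i.d.\ state and an eavesdropper output~$Z'$, the rate $I(V;Y)-\max\{I(V;S),I(V;Z')\}$ is achievable for every $P_{V,X|S}$ (see~\cite{cv}, and~\cite[Theorem~1]{gcp} with a constant inner auxiliary). Apply this to blocks of letters with $Z'=(Z,S)$. The converse is Fano's inequality with $V=W$.

Now use a code for the i.i.d.\ state when the state comes from~$\cB$. Its error probability and its leakage $I(W;\bZ|\bS)$ are linear in the state law. Their averages over~$\cB$ therefore equal their i.i.d.\ values, and Markov's inequality completes the proof.
\end{IEEEproof}

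In particular, $\CG$ is at most the capacity without secrecy, $C_{\mathrm{GP}}=\max_{P_{U,X|S}}[I(U;Y)-I(U;S)]$~\cite{gp}.

\subsection{Superposition Coding (SPC)}
For a law $P_SP_{U,V,X|S}\,p(y,z|x,s)$ write $\Gamma=I(V;Y|U,S)-I(V;Z|U,S)$. Define
\begin{equation}\label{eq:spc}
\CP(R_S)=\max\{\Gamma:\ I(U,S;Y)\ge R_S\},
\end{equation}
with the value zero if no law meets the constraint. Apply Carath\'eodory's theorem to~$V$ for each value of~$U$, and then to~$U$. This shows that alphabets of size $|\mathcal X||\mathcal S|+2$ suffice to preserve $P_{X,S}$, $\Gamma$ and $I(U,S;Y)$. Hence the maximum is attained.

\begin{lemma}[Secrecy rate using SPC]\label{lem:spc}
$C(R_S)\ge\CP(R_S)$.
\end{lemma}
\begin{IEEEproof}
We use the superposition scheme of~\cite{ck,liang}. Take a law that is feasible in~\eqref{eq:spc}, a rate $0<R<\Gamma$, and $R'$ with $I(V;Z|U,S)<R'<I(V;Y|U,S)-R$. For each~$j$, draw $\mathbf u(j)$ from $\bs(j)$ through $P_{U|S}$. Then draw words $\mathbf v(j,w,l)$, $l\le\lceil2^{NR'}\rceil$, independently through $P_{V|U,S}$. The encoder picks~$j$ uniformly among the indices with $\bs(j)=\bS$, picks~$l$ uniformly, and generates~$\bX$ through $P_{X|U,V,S}$.

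Joint typicality decoding of $(j,w,l)$ succeeds by the packing lemma~\cite{egk}, since $R+R'<I(V;Y|U,S)$ and $R_S+R+R'<I(U,V,S;Y)$. The leakage is at most the mean divergence of $P_{\bZ|j,w}$ from $\prod_iP_{Z|U,S}(\cdot|u_i(j),s_i(j))$. By Jensen's inequality, its average over all codebooks is at most $\E\log(1+2^{\imath-NR'})$. Here $\imath$ is a sum of~$N$ bounded i.i.d.\ terms of mean $I(V;Z|U,S)$, so the bound is~$o(N)$. Markov's inequality completes the proof.
\end{IEEEproof}

\subsection{Capacity of the SD-WC}
\begin{theorem}[Secrecy capacity]\label{thm:main}
In the model of Section~II, for every finite channel $p(y,z|x,s)$, every~$P_S$ and every $R_S\ge0$,
\begin{equation}\label{eq:main}
C(R_S)=\max\{\CG,\ \CP(R_S)\}.
\end{equation}
Moreover, if $R$ exceeds this value, there is an $\epsilon>0$ such that, for all large~$N$, the probability that $\cB$ admits an $(R,\epsilon)$-code is less than~$2^{-L}$.
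\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{lem:gpc} and~\ref{lem:spc} give achievability. The converse is proved in Appendix~\ref{app:conv}.
\end{IEEEproof}

The expression stated as the capacity in~\cite[Theorem~3]{src} is $C_0=\max\Gamma=\CP(0)$. Let $R^*$ be the largest value of $I(U,S;Y)$ among the laws with $\Gamma=C_0$.

\begin{col}\label{col:1}
We have $C(R_S)\le C_0$, with equality if and only if $R_S\le R^*$ or $\CG=C_0$. Also, $C(R_S)$ equals the single-letter rate $\CP(R_S)$ whenever that rate is at least~$C_{\mathrm{GP}}$.
\end{col}
\begin{IEEEproof}
The bracket in~\eqref{eq:gpc} is at most $I(V;\bY|\bS)-I(V;\bZ|\bS)$. The Csisz\'ar sum identity bounds this by $NC_0$, as in Step~4 of Appendix~\ref{app:conv}. So $\CG\le\min\{C_0,C_{\mathrm{GP}}\}$, and both claims follow from~\eqref{eq:main}.
\end{IEEEproof}

\subsubsection{An Example (Binary-Input SD-WC)}
Let $X$ be binary and let $S=(S^{(1)},\dots,S^{(m)})$ be uniform on $\{0,1\}^m$. At each use the channel draws~$K$ uniformly from~$[m]$ and outputs
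\[
Y=(K,\ X\oplus S^{(K)}).
\]
Independently, $Z=X$ with probability $p<1$, and $Z$ is an erasure otherwise.

\begin{theorem}\label{thm:ex}
For this channel $C_0=1-p$. If $(1-p)(1-R_S)\ge1/m$, then
\[
C(R_S)=(1-p)(1-R_S).
\]
Otherwise $C(R_S)\le1/m$.
\end{theorem}
\begin{IEEEproof}
Here $\Gamma=(1-p)I(V;X|U,S)\le(1-p)H(X|U,S)$ and $I(U,S;Y)\le1-H(X|U,S)$. Both are equalities if $U$ is constant and $V=X$ is independent of~$S$. Hence $\CP(R_S)=(1-p)[1-R_S]^+$.

It remains to show $C_{\mathrm{GP}}\le1/m$. For any~$U$, put $a=1-\frac1m\sum_kH(X\oplus S^{(k)}|U)$. Then $I(U;Y)\le a$. Since $X$ and the $m$ bits $X\oplus S^{(k)}$ determine~$S$, we have $H(S|U)\le1+m(1-a)$. Thus $I(U;Y)-I(U;S)\le a-[ma-1]^+\le1/m$. Now apply Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}
The value $C_0$ is attained with $U$ constant and $V=X$ uniform and independent of~$S$. For this law $I(S;Y)=I(S;V)=0$, so the second condition of~\cite[Theorem~3]{src} holds for every~$R_S$. Yet if $m(1-p)>1$, then $C(R_S)<C_0$ for all $R_S>0$. For $R_S\ge1$, and also for an i.i.d.\ state, $C_0$ exceeds the capacity by a factor of at least $m(1-p)$. That theorem therefore fails in general, and Corollary~\ref{col:1} gives the correct condition. The additive binary and Gaussian formulas of~\cite{src} are not contradicted.
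\end{remark}

\section{Discussions and Conclusions}
For a random state codebook, the whole dependence of the secrecy capacity on~$R_S$ is given by the single-letter function~\eqref{eq:spc}. It is optimal to decode the state until that function falls to the i.i.d.\ value. From then on, the transmitter and the receiver lose nothing by discarding the codebook.

We do not give a single-letter formula for the constant~$\CG$, which is a case of the i.i.d.\ problem of~\cite{cv,gcp}. Unlike those papers, we always give the state to the eavesdropper, as~\cite{src} does. Our results also assume finite alphabets, no input cost and no feedback. They make no claim about structured state codebooks such as those of~\cite{lmgs}. Achievability is stated for weak secrecy, while the converse applies to stronger criteria as well.

\appendices
\section{Extrapolation of Smoothed Functions}\label{app:ext}
Let $\Sigma$ be finite and $\rho\in[1/4,1)$. Let $K\subseteq[N]$ contain each index independently with probability~$\rho$. Call a function~$\Phi$ on $\Sigma^N$ \emph{$\rho$-smooth} if $\Phi(a)=\E_Kf_K(a)$, where each $f_K$ takes values in $[0,1]$ and depends only on the coordinates in~$K$. Write $a^{I\leftarrow v}$ for the word~$a$ with its coordinates in~$I$ replaced by those of~$v$. If $\Phi$ is $\rho$-smooth, then so is $a\mapsto\Phi(a^{I\leftarrow v})$.

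\begin{lemma}\label{lem:ext}
Let $u=2\sqrt\rho/(1+\rho)<1$. For every integer $d\ge0$ there are real numbers $(c_I)_{I\subseteq[N],\,|I|\le d}$, depending only on $(N,d,\rho)$, with $\sum_I|c_I|\le5(3N)^d$ and the following property. If $\Phi$ is $\rho$-smooth and $A,A'$ are independent words with the same product law, then
\[
\E\Big|\Phi(A')-\sum_Ic_I\Phi(A^{I\leftarrow A'})\Big|\le\frac{u^{d}}{1-u}.
\]
\end{lemma}
\begin{IEEEproof}
Put $\lambda=\sqrt\rho$ and $z(\zeta)=(1-\zeta/\lambda)/(1-\lambda\zeta)$. This function is analytic on the closed unit disc. It satisfies $z(0)=1$, $z(u)=-1$, and $|z|=1/\lambda$ on the unit circle. For $I\subseteq[N]$ let
\[
g_I(\zeta)=\Big(\frac{1-z}2\Big)^{|I|}\Big(\frac{1+z}2\Big)^{N-|I|},
\]
and let $c_I$ be the value at~$u$ of the degree-$d$ Taylor polynomial of~$g_I$ at zero. Since $g_I$ vanishes to order~$|I|$, we have $c_I=0$ for $|I|>d$. On the circle $|\zeta|=1/(3N)$ we have $|1-z|\le1/N$, so $\sum_I|g_I|\le(1+1/N)^N\le e$. Cauchy's formula gives $\sum_I|c_I|\le e\sum_{j\le d}(3N)^j\le5(3N)^d$.

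For $M\subseteq[N]$ we have $\sum_I(-1)^{|I\cap M|}g_I=z^{|M|}$. The Taylor coefficients of $z^{|M|}$ have modulus at most $\lambda^{-|M|}$. Therefore
\begin{equation}\label{eq:mult}
\Big|(-1)^{|M|}-\sum_I(-1)^{|I\cap M|}c_I\Big|\le\lambda^{-|M|}\frac{u^{d}}{1-u}.
\end{equation}

Fix two words $a,a'$. For $\omega\in\{\pm1\}^N$, let $F(\omega)$ be the value of~$\Phi$ at the word with letter~$a_i$ where $\omega_i=1$ and letter~$a_i'$ elsewhere. Then $F=\E_KF_K$, where $F_K\in[0,1]$ depends only on~$\omega_K$. The Fourier coefficient $\hat F_K(M)$ vanishes unless $M\subseteq K$. By Cauchy--Schwarz, $\hat F(M)^2\le\rho^{|M|}\E_K\hat F_K(M)^2$. By Parseval, $\sum_M\lambda^{-2|M|}\hat F(M)^2\le1$.

Let $\omega^I$ be $\omega$ with the signs in~$I$ reversed. By~\eqref{eq:mult} and Parseval, the function $F(-\omega)-\sum_Ic_IF(\omega^I)$ has $L^2$ norm at most $u^d/(1-u)$ for uniform~$\omega$. Finally, take $(a,a')=(A,A')$ and average. This proves the claim, because exchanging any set of coordinates between $A$ and~$A'$ preserves their joint law.
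\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:dec}}\label{app:dec}
Let $\Sigma=\cY\cup\{*\}$ and $\sigma=\log|\Sigma|$. Fix a large integer~$b$, and put $\epsilon=1/(2b^4)$ and $k=2b^6$. Implied constants depend only on $b$ and~$|\cY|$.

\emph{Step 1: The walk.} Attach independent uniform marks in $[0,1]$ to the coordinates. Let $\bY[t]$ be $\bY$ with every letter whose mark exceeds~$t$ replaced by~$*$. A subscript~$-i$ omits coordinate~$i$. The function
\[
\phi(t)=\frac1N\sum_iH(Y_i\,|\,\bY[t]_{-i})
\]
is non-increasing, with values in $[0,\sigma]$. Cut $[1-1/b,1]$ into $b^3$ intervals of length~$2\epsilon$. The midpoint~$t$ of one of them satisfies
\begin{equation}\label{eq:flat}
\phi(t-\epsilon)-\phi(t+\epsilon)\le\sigma/b^3 .
\end{equation}

Let $A_0,B_0,A_1,\dots,B_{k-1},A_k$ be the Markov chain of words in which every pair $(A_l,B_l)$ and $(A_{l+1},B_l)$ has the law of $(\bY[t],\bY[t+\epsilon])$. From $A_l$ to~$B_l$, each erased position is selected independently with probability $\epsilon/(1-t)$, and the selected letters are revealed. Given~$B_l$, the words $A_l$ and $A_{l+1}$ are independent with the same product law. Indeed, each erases every letter of~$B_l$ independently with probability $\epsilon/(t+\epsilon)$. So Lemma~\ref{lem:ext} applies to $(A_l,A_{l+1})$ conditionally on~$B_l$.

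Put $\rho=(t-\epsilon)/t$, and let $a^K$ be the word~$a$ erased outside~$K$. Define the $\rho$-smooth functions
\[
\Phi_{i,y}(a)=\E_K\Pr\{Y_i=y\,|\,\bY[t-\epsilon]_{-i}=(a^K)_{-i}\},
\]
where undefined conditional probabilities are set to $1/|\cY|$. They sum to one over~$y$ and do not depend on~$a_i$. By Jensen's inequality,
\begin{equation}\label{eq:pred}
\sum_i\E[-\log\Phi_{i,Y_i}(\bY[t])]\le N\phi(t-\epsilon).
\end{equation}

\emph{Step 2: Tracking these functions along the walk.} Let $\Theta_r(a)$ be the table of the values $\Phi_{i,y}(a^{I\leftarrow v})$, over all $i$, $y$, $|I|\le r$ and $v\in\Sigma^I$. It has at most $n_r=N|\cY|(N|\Sigma|+1)^r$ entries, and each is $\rho$-smooth in~$a$. Put
\[
d_l=\lceil\log N\rceil^{2(k-l+1)},\qquad \gamma_l=5(3N)^{d_l},\qquad r_l=\sum_{j=l+1}^kd_j .
\]
Apply Lemma~\ref{lem:ext} with $d=d_l$ to each entry of $\Theta_{r_l}(A_l)$. The resulting estimate uses only entries of $\Theta_{r_{l-1}}(A_{l-1})$, since $r_{l-1}=r_l+d_l$. We obtain a linear map~$\mathsf L_l$ between tables, with sup-norm at most~$\gamma_l$. It depends on $(A_{l-1},A_l)$ and the numerical parameters, but not otherwise on the law of~$\bY$.

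Let $\hat\Theta_0$ be $\Theta_{r_0}(A_0)$ rounded down to multiples of $N^{-3}/\prod_{j=1}^k\gamma_j$, and let $\hat\Theta_l=\mathsf L_l\hat\Theta_{l-1}$. The errors $e_l=\E\|\hat\Theta_l-\Theta_{r_l}(A_l)\|_\infty$ satisfy $e_l\le\gamma_le_{l-1}+n_{r_l}u^{d_l}/(1-u)$. Hence
\[
e_l\le N^{-3}+\sum_{j=1}^k\frac{u^{d_j}}{1-u}\,n_{r_j}\prod_{m=j+1}^k\gamma_m .
\]
The factor $n_{r_j}\prod_{m>j}\gamma_m$ is $N^{O(r_j+1)}=2^{O(d_j/\log N)}$, and $d_j\ge\log^2N$. Thus $e_l\le N^{-2}$ for all~$l$ when $N$ is large.

\emph{Step 3: Simulating the walk.} The table $\hat\Theta_l$ contains an estimate of each $\Phi_{i,y}(A_l)$. Clip it to $[0,1]$, add $1/N$, and normalize over~$y$ to get a law~$\hat p_{l,i}$. We always have $\hat p_{l,i}(y)\ge1/(2N|\cY|)$. With probability at least $1-1/N$, all errors in $\hat\Theta_l$ are at most~$1/N$. In that case $\hat p_{l,i}(y)\ge\Phi_{i,y}(A_l)/(1+2|\cY|/N)$.

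Define a simulated walk that starts at~$A_0$ and selects and erases positions as the true walk does. It draws the revealed letters independently from the laws~$\hat p_{l,i}$, computed from $\hat\Theta_0$ and its own past. Let $q_{l,A_0}$ be the law of its word~$B_l$.

Consider one revealing step of the true walk. Position~$i$ is selected with probability~$\epsilon$, independently of~$\bY$ and of the other marks. By~\eqref{eq:pred}, the expected log-loss of the laws $\hat p_{l,i}$ on the revealed letters is at most $\epsilon N\phi(t-\epsilon)+O(\log N)$. The entropy of these letters, given the past and their positions, is at least $\epsilon N\phi(t+\epsilon)$. To see this, use the Markov property and condition each revealed letter on all the others. The chain rule for divergence, \eqref{eq:flat} and data processing now give, for $l<k$,
\begin{equation}\label{eq:sim}
\E[-\log q_{l,A_0}(B_l)]-H(B_l|A_0)\le\frac{k\epsilon\sigma N}{b^3}+O(\log N)=\frac{\sigma N}b+O(\log N).
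\end{equation}

\emph{Step 4: Choosing the stopping step.} The sequence $I(A_0;A_l)$ is non-increasing and lies in $[0,\sigma N]$. Fix $l<k$ at which it drops by at most $\sigma N/k$. Then
\[
I(A_0;B_l|A_{l+1})=I(A_0;B_l)-I(A_0;A_{l+1})\le\sigma N/k .
\]
Generate $\Xi$ from $B_l$ alone, using its conditional law given $\bY[t+\epsilon]$. Then $I(A_0;B_l|A_{l+1},\Xi)\le I(A_0;B_l|A_{l+1})$. Given~$\Xi$, the word $B_l$ has independent coordinates. So by (F3),
\begin{align*}
I(A_0;B_l|\Xi)&=I(A_0;A_{l+1}|\Xi)+I(A_0;B_l|A_{l+1},\Xi)\\
&\le\frac t{t+\epsilon}I(A_0;B_l|\Xi)+\frac{\sigma N}k .
\end{align*}
Hence $I(A_0;B_l|\Xi)\le\sigma N/(k\epsilon)=\sigma N/b^2$.

For each value of $(A_0,\Xi)$, use (F1) to couple $B_l$ with a word of law $P_{\bY[t+\epsilon]|\Xi}$. Fill in the erasures of that word according to $P_{\bY|\Xi}$, and call the result~$\bY$. Now $(\Xi,\bY)$ has its original law, $A_0\to\Xi\to\bY$ is a Markov chain, and
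\[
\E d_H(B_l,\bY)\le\theta N,\qquad\theta=(1+\sqrt\sigma)/b<1 .
\]

\emph{Step 5: Defining $T$.} Draw a word from $q_{l,A_0}$ and replace each erasure by a uniform letter. Replace each other letter by a uniform letter with probability~$\theta$, independently. Let $T$ be the law of the result. It is a function of~$A_0$, and
\[
T(\bY)\ge q_{l,A_0}(B_l)\,(1-\theta)^N(\theta/|\cY|)^{d_H(B_l,\bY)} .
\]
Also $I(T;\Xi)\le I(A_0;B_l)$ and $H(B_l)\le H(\bY)+Nh(1/b)$. By~\eqref{eq:sim}, the left side of~\eqref{eq:dec} is therefore at most
\[
H(\bY)+N\Big[h\Big(\frac1b\Big)+\frac\sigma b+\log\frac1{1-\theta}+\theta\log\frac{|\cY|}\theta\Big]+O(\log N).
\]
Choose $b$ so that the bracket is below~$\eta/2$. This proves~\eqref{eq:dec}.

The law~$T$ is computed by a fixed rule from $(t,l,A_0,\hat\Theta_0)$. Let $\cQ_{\cY}$ consist of the outputs of this rule over all $b^3$ midpoints, all~$l$, all starting words and all rounded tables with entries in $[0,1]$. These data take $2^{O(\log^{2k+1}N)}$ bits, which proves~\eqref{eq:size}.\hfill$\blacksquare$

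\section{The Converse Proof of Theorem~\ref{thm:main}}\label{app:conv}
We first extend the bound in~\eqref{eq:gpc} to states that are only close to i.i.d.

\begin{lemma}\label{lem:rob}
Let $(V,\bX,\bS)$ have any law, and let the channel produce $(\bY,\bZ)$ from $(\bX,\bS)$. With $c_0=4+\log(|\cY||\mathcal Z||\mathcal S|)$,
\[
I(V;\bY)-I(V;\bZ,\bS)\le N\CG+c_0N^{3/4}D(P_{\bS}\|P_S^N)^{1/4}.
\]
\end{lemma}
\begin{IEEEproof}
By (F1), we can generate $\bS'\sim P_S^N$ from~$\bS$ so that $\E d_H(\bS,\bS')\le\theta N$, where $\theta^2=D(P_{\bS}\|P_S^N)/N$. Keep $(V,\bX)$. Redraw the outputs, using the state~$S_i'$, only at positions where $S'_i\ne S_i$. The new variables obey the bound in~\eqref{eq:gpc}. By (F2), the two mutual informations change by at most $c_0N\sqrt\theta$ in total.
\end{IEEEproof}

Let $R>0$. Suppose that, along a sequence $N\to\infty$ with $\epsilon_N\to0$, the codebook admits an $(R,\epsilon_N)$-code with probability at least~$2^{-L}$. It suffices to prove $R\le\max\{\CG,\CP(R_S)\}$. From now on $\cB$ is drawn conditionally on this event, so that
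\begin{equation}\label{eq:DB}
D(P_{\cB}\|P_S^{NL})\le L .
\end{equation}
Fix one such code for each codebook. Fix $\eta>0$, and take $N\ge1/\eta$ in the sequence and sufficiently large.

\emph{Step 1: Decomposing the two outputs.} For each value of $(\cB,\bS)$, apply Theorem~\ref{thm:dec} to~$\bZ$ with $\Xi=\bX$. Generate the resulting $T_Z\in\cQ_{\mathcal Z}$ from $(\cB,\bS,\bX)$ alone.

We realize the same joint law in a different order. Given~$\cB$, for each word~$\bs$ occurring in it, draw $T_{\bs}$ independently from the law of~$T_Z$ given $(\cB,\bs)$. Put $\Omega=(\cB,(T_{\bs})_{\bs})$. Draw $J$ independently of~$\Omega$, and set $\bS=\bs(J)$ and $T_Z=T_{\bS}$. Then draw $(W,\bX)$ from its law given $(\cB,\bS,T_Z)$. Now $T_Z$ is a function of $(\bS,\Omega)$. For $(W,\bX,\bY,\bZ)$, conditioning on $(\bS,\Omega)$ is the same as conditioning on $(\cB,\bS,T_Z)$.

Next, for each value of $(\Omega,W)$, apply Theorem~\ref{thm:dec} to~$\bY$ with $\Xi=(\bX,\bS)$. Generate the resulting $T_Y\in\cQ_{\cY}$ from $(\Omega,W,\bX,\bS)$ alone, and put $V=(W,T_Y)$. Consider
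\begin{align*}
\delta_1&=\log|\cW|-H(W|\bZ,\bS,\Omega), & \delta_2&=H(W|\bY,\Omega),\\
\delta_3&=\E[-\log T_Z(\bZ)]-H(\bZ|\bS,\Omega), & \delta_4&=\E[-\log T_Y(\bY)]-H(\bY|V,\Omega),\\
\delta_5&=I(T_Y;\bX,\bS|\bY,W,\Omega).
\end{align*}
Each is at most $2\eta N$. For $\delta_3,\delta_4,\delta_5$ this is~\eqref{eq:dec2}, and for $\delta_2$ it is Fano's inequality. For~$\delta_1$, use secrecy together with $I(T_Z;W|\bZ,\bS,\cB)\le I(T_Z;\bX|\bZ,\bS,\cB)\le\eta N$.

\emph{Step 2: A short summary of $\Omega$.} Put
\[
\kappa=2^{N(R_S-\eta)},\qquad \ell=\log(|\mathcal S|^N|\cQ_{\mathcal Z}|),\qquad m=\lfloor\kappa\ell\rfloor+1 .
\]
Given~$\Omega$, draw $V_1',\dots,V_m'$ i.i.d.\ from $P_{V|\Omega}$, independently of everything else. The chain rule gives $\sum_jI(V_j';\bS,T_Z|V_1',\dots,V'_{j-1})\le\ell$. So for some~$j$, the variables $G=(V_1',\dots,V'_{j-1})$ and $V'=V_j'$ satisfy
\begin{equation}\label{eq:pin}
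I(V';\bS,T_Z|G)\le1/\kappa .
\end{equation}
By~\eqref{eq:size}, $H(G)\le\kappa\ell\log(|\cW||\cQ_{\cY}|)\le L$. This is the only place where short descriptions are needed.

The index $J$ is independent of $(\cB,G)$. Divergence is convex, and it is superadditive against a product law. Together with~\eqref{eq:DB}, this gives
\[
\delta_6:=\E\,D(P_{\bS|G}\|P_S^N)\le\frac1L\,\E\,D(P_{\cB|G}\|P_S^{NL})\le\frac{L+H(G)}L\le2 .
\]

\emph{Step 3: Two cases.} Let $P$ be the joint law built so far, and consider the event
\[
\mathcal A=\{P(V|\bS,\Omega)\le\kappa\,P(V|\Omega)\}.
\]
Let $\bar P$ be $P$ conditioned on one of $\mathcal A$, $\mathcal A^c$ that has probability at least~$1/2$. Thus $\bar P\le2P$. Bars denote quantities computed under~$\bar P$. The event depends only on $(V,\bS,\Omega)$. Hence under~$\bar P$ the outputs are still produced from $(\bX,\bS)$ by the channel, and $G$ is still produced from~$\Omega$ alone by the same kernel.

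Each $\delta_i$ is non-negative on both branches. Adding the indicator of~$\mathcal A$ to its conditioning raises it by at most one bit. Therefore $\bar\delta_i\le2(\delta_i+1)$, and
\begin{equation}\label{eq:def}
\bar\delta_1,\dots,\bar\delta_5\le5\eta N,\qquad\bar\delta_6\le6 .
\end{equation}

\emph{Step 4: The case $\mathcal A^c$ gives the SPC bound.} On the support of~$\bar P$ we have $\bar P(v,\bs,\omega)\ge P(v,\bs,\omega)$. Using also $\bar P\le2P$ and $D(\bar P_\Omega\|P_\Omega)\ge0$,
\[
\bar I(V;\bS|\Omega)\ge\bar\E\log\frac{P(V,\bS,\Omega)P(\Omega)}{4P(V,\Omega)P(\bS,\Omega)}\ge\log\kappa-2 .
\]
Moreover $\bar I(V;\bS|\bY,\Omega)\le\bar\delta_2+\bar\delta_5$. By~\eqref{eq:def},
\begin{equation}\label{eq:a}
\bar I(\bS;\bY|\Omega)\ge N(R_S-12\eta).
\end{equation}
We also have
\begin{equation}\label{eq:b}
\bar I(W;\bY|\bS,\Omega)-\bar I(W;\bZ|\bS,\Omega)\ge NR-\bar\delta_1-\bar\delta_2\ge N(R-10\eta).
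\end{equation}

Let $U_i=(\Omega,Y^{i-1},Z_{i+1}^N,\bS_{-i})$. By the Csisz\'ar sum identity~\cite{egk}, the left side of~\eqref{eq:b} equals
\[
\sum_i\big[\bar I(W;Y_i|U_i,S_i)-\bar I(W;Z_i|U_i,S_i)\big].
\]
The left side of~\eqref{eq:a} is at most $\sum_i\bar I(U_i,S_i;Y_i)$. Take an independent uniform time index~$Q$, and use $(U_Q,Q)$ and $W$ as the two auxiliaries. We obtain a single-letter law with
\begin{equation}\label{eq:case1}
\Gamma\ge R-10\eta,\qquad I(U,S;Y)\ge R_S-12\eta,\qquad D(\bar P_{S_Q}\|P_S)\le\bar\delta_6/N\le6\eta .
\end{equation}

\emph{Step 5: In the case $\mathcal A$, the summary can replace $\Omega$.} We claim that
\begin{equation}\label{eq:forget}
\bar I(V;\bS,T_Z|G)\le\bar I(V;\bS|\Omega)+9 .
\end{equation}
Let $P'$ be the law of $(V',\bS,T_Z,\Omega,G)$ under~$P$, regarded as a law for $(V,\bS,T_Z,\Omega,G)$. By the definition of~$\mathcal A$, we have $\bar P\le2\kappa P'$ on these variables. Put $\Lambda=P'(V|\bS,T_Z,G)/P'(V|G)$. Then
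\[
\bar I(V;\bS,T_Z|G)\le\bar\E\log\frac{\bar P(V|\bS,T_Z,G)}{P'(V|G)}\le D(\bar P_{V,\bS,T_Z,G}\|P'_{V,\bS,T_Z,G})+\bar\E\log\Lambda .
\]
Both laws produce $(T_Z,G)$ from $(\bS,\Omega)$ by the same kernel. By data processing, the divergence is at most
\[
\bar I(V;\bS|\Omega)+D(\bar P_{\bS,\Omega}\|P_{\bS,\Omega})+\bar\E\,D(\bar P_{V|\Omega}\|P_{V|\Omega})\le\bar I(V;\bS|\Omega)+2 ,
\]
where we used $\bar P\le2P$.

The function $x\ln x-x+1$ is non-negative, and it is at least $\frac12x\ln x$ for $x>8$. Integrate it at $x=\Lambda$ against $P'_{V|G}P'_{\bS,T_Z,G}$. This gives
\[
\E'[1\{\Lambda>8\}\log\Lambda]\le2I(V';\bS,T_Z|G)\le2/\kappa
\]
by~\eqref{eq:pin}. Hence $\bar\E\log\Lambda\le3+2\kappa\cdot2/\kappa=7$, which proves~\eqref{eq:forget}.

\emph{Step 6: The case $\mathcal A$ gives the GPC bound.} By the channel Markov chain,
\[
\bar I(T_Y;\bZ,\bS|W,\Omega)\le\bar I(T_Y;\bX,\bS|W,\Omega)=\bar I(T_Y;\bY|W,\Omega)+\bar\delta_5 .
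\]
Consequently
\begin{equation}\label{eq:value}
\bar I(V;\bY|\Omega)-\bar I(V;\bZ,\bS|\Omega)\ge NR-\bar\delta_1-\bar\delta_2-\bar\delta_5 .
\end{equation}

We now build an experiment with no codebook, marked by tildes. Draw $G\sim\bar P_G$. For each $\bs$ in the support of $\bar P_{\bS|G}$, draw $F(\bs)$ independently from $\bar P_{T_Z|\bS=\bs,G}$. Draw $\bS\sim\bar P_{\bS|G}$ independently of the table~$F$ given~$G$, and set $T_Z=F(\bS)$. Draw $(V,\bX)$ from $\bar P_{V,\bX|\bS,T_Z,G}$ and apply the channel. The tuple $(G,\bS,T_Z,V,\bX,\bY,\bZ)$ has the same law as under~$\bar P$. Therefore
\begin{align}
\tilde H(\bY|V,G,F)&\le\bar\E[-\log T_Y(\bY)]=\bar H(\bY|V,\Omega)+\bar\delta_4,\label{eq:t1}\\
\tilde H(\bZ|\bS,G,F)&\le\bar\E[-\log T_Z(\bZ)]=\bar H(\bZ|\bS,\Omega)+\bar\delta_3,\\
\tilde H(\bZ|V,\bS,G,F)&=\bar H(\bZ|V,\bS,T_Z,G)\ge\bar H(\bZ|V,\bS,\Omega),\\
\tilde I(V;\bS|G,F)&\le\tilde I(V;\bS,F|G)=\bar I(V;\bS,T_Z|G)\le\bar I(V;\bS|\Omega)+9 .
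\end{align}
We also claim that
\begin{equation}\label{eq:t5}
\tilde H(\bY|G,F)\ge\bar H(\bY|\Omega)-1 .
\end{equation}
Indeed, $\tilde P(\by|G,F)=\sum_{\bs}\bar P(\bs|G)\bar P(\by|\bs,F(\bs),G)$. Given $(G,\bS,T_Z,\bY)$, the entries of~$F$ at words other than~$\bS$ keep their prior laws. Jensen's inequality over these entries gives
\[
-\tilde H(\bY|G,F)\le\bar\E\log\big[\bar P(\bY|G)+\bar P(\bS|G)\bar P(\bY|\bS,T_Z,G)\big].
\]
Add $\bar H(\bY|\Omega)$ and apply Jensen's inequality again:
\[
\bar H(\bY|\Omega)-\tilde H(\bY|G,F)\le\log\Big[\bar\E\frac{\bar P(\bY|G)}{\bar P(\bY|\Omega)}+\bar\E\frac{\bar P(\bS|G)\bar P(\bY|\bS,T_Z,G)}{\bar P(\bY|\Omega)}\Big].
\]
Condition on $(\Omega,G)$, under which $(\bS,\bY)$ has the law $\bar P(\bs,\by|\Omega)$. The first expectation is then at most one. For the second, use $\bar P(\bs,\by|\Omega)\le\bar P(\by|\Omega)$. It is at most $\sum_{\bs}\bar P(\bs|G)\sum_{\by}\bar P(\by|\bs,T_{\bs},G)\le1$, where $\bs$ runs over the support of $\bar P_{\bS|\Omega}$. This proves~\eqref{eq:t5}.

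Combining \eqref{eq:def}, \eqref{eq:value} and \eqref{eq:t1}--\eqref{eq:t5}, we obtain
\[
\tilde I(V;\bY|G,F)-\tilde I(V;\bZ,\bS|G,F)\ge N(R-25\eta)-10 .
\]
Given $(G,F)$, the state has law $\bar P_{\bS|G}$. By Lemma~\ref{lem:rob} and concavity, the left side is at most $N\CG+c_0N^{3/4}\bar\delta_6^{1/4}$. Thus, for large~$N$,
\begin{equation}\label{eq:case2}
R\le\CG+26\eta .
\end{equation}

\emph{Step 7: Conclusion.} For every $\eta>0$, either \eqref{eq:case1} or~\eqref{eq:case2} holds. If \eqref{eq:case2} holds for arbitrarily small~$\eta$, then $R\le\CG$. Otherwise \eqref{eq:case1} holds for all small~$\eta$. Reduce the auxiliary alphabets as after~\eqref{eq:spc}, and take a convergent subsequence of these laws as $\eta\to0$. The limit has state law~$P_S$, $\Gamma\ge R$ and $I(U,S;Y)\ge R_S$. Hence $R\le\CP(R_S)$.\hfill$\blacksquare$

\end{document}
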